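\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[lemma]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\boldsymbol{SW}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Ve}{V_{\mathrm{e}}}
\newcommand{\Vo}{V_{\mathrm{o}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Spatial Mixing and the Swendsen-Wang Dynamics:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ferromagnetic Potts model on a cube of the lattice $\Z^d$. Blanca, Caputo, Sinclair and Vigoda proved that under strong spatial mixing (SSM) the Swendsen-Wang dynamics has relaxation time $O(1)$. We give a self-contained proof that consists of one path coupling estimate and one application of Jensen's inequality. It needs no tensorization of variance or entropy and no bound for the Glauber dynamics. It covers all boundary conditions and uses SSM on cubes only. For spin systems with finite potentials, a few more lines give the optimal relaxation time bounds for systematic scan dynamics and for general block dynamics.
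\end{abstract}

\section{Introduction}

A \emph{spin system} on a finite graph is a probability distribution on assignments of spins to the vertices, in which only neighboring spins interact. Here the graph is an $n$-vertex cube $V$ of $\Z^d$. The system has \emph{strong spatial mixing (SSM)} if the influence of a boundary spin on a set of vertices decays exponentially with their distance; Section~\ref{sec:background} has the definitions. A classical theorem says that under SSM the Glauber dynamics, which resamples one random vertex per step, has spectral gap $\Omega(1/n)$ \cite{SZ,MO,DSVW}. For a \emph{non-local} chain, which updates a constant fraction of the vertices at once, one therefore hopes for a constant gap.

The best known such chain is the \emph{Swendsen-Wang (SW) dynamics} \cite{SW} for the $q$-state Potts model at inverse temperature $\beta>0$. It keeps each monochromatic edge with probability $1-e^{-\beta}$ and then recolors the resulting components at random. Write $\lambda(\SW)$ for its spectral gap. Our purpose is a short proof of the following theorem, the central result of Blanca, Caputo, Sinclair and Vigoda \cite[Theorem~1.3]{BCSV}.

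\begin{theorem}\label{thm:sw}
Let $d\ge1$, $q\ge2$ and $\beta>0$. If the Potts model on $\Z^d$ has SSM, then $\lambda(\SW)=\Omega(1)$, uniformly over all cubes and all boundary conditions. Equivalently, the SW dynamics has relaxation time $O(1)$.
\end{theorem}

\noindent
For $d=2$ the hypothesis holds whenever $\beta<\log(1+\sqrt q)$ \cite{BDC,Alexander,MOS}, so the theorem covers the whole subcritical regime.

Several proofs are known. The original one analyzes a tiled block dynamics by path coupling and transfers the bound to the SW dynamics through three auxiliary chains. The transfer uses operator identities on the joint spin-edge space, an inequality between block dynamics, the spectrum of a product chain and a second coupling; see \cite[Theorem~11]{Trees} for a later version. The stronger $O(\log n)$ mixing time bound of \cite{Entropy} rests on the block factorization of entropy of Caputo and Parisi \cite{CP}.

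The most economical earlier route we know is due to Blanca, Gheissari, Park and Zhang \cite[Section~6]{BGPZ}. Sharpening a result of Ullrich \cite{Ullrich}, they show that on graphs of bounded degree $\lambda(\SW)$ is at least $\Omega(n)$ times the Glauber gap. Theorem~\ref{thm:sw} then follows from the classical theorem above, whose elementary proof has two steps of its own. In full, this route consists of path coupling for a block dynamics, a comparison of block updates with single-site updates, and a comparison of single-site updates with the SW dynamics. We keep a path coupling step and replace both comparisons by a single use of Jensen's inequality.

The argument also applies to other non-local chains. The \emph{systematic scan dynamics} resamples every vertex once, in a fixed order. The \emph{heat-bath block dynamics} with blocks $A_1,\dots,A_r$ covering $V$ resamples a uniformly chosen block.

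\begin{theorem}\label{thm:other}
For any spin system on $\Z^d$ with finite potentials and SSM, the following hold uniformly over all cubes and all boundary conditions.
\begin{enumerate}
\item[(i)] The systematic scan dynamics has relaxation time $O(1)$, for every ordering.
\item[(ii)] Every heat-bath block dynamics with $r$ blocks has spectral gap $\Omega(1/r)$.
\end{enumerate}
\end{theorem}

\noindent
Part (ii) is \cite[Theorem~1.2]{BCSV}. Part (i) is \cite[Theorem~1.6]{BCSV} for the even/odd ordering, and was proved for all orderings by Blanca and Rafid \cite{BR}. We do not treat the extension of these two statements to hard constraints, or the mixing time bounds in \cite{BCSV}.

After the background in Section~\ref{sec:background}, Section~\ref{sec:sparse} gives the coupling estimate and the comparison. Theorem~\ref{thm:sw} is deduced in Section~\ref{sec:sw} and Theorem~\ref{thm:other} in Section~\ref{sec:other}.

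\subsection{Overview of Techniques}

The first half of an SW step can be carried out by \emph{marking} each edge with probability $1-e^{-\beta}$, without looking at the spins, and keeping the marked edges that are monochromatic. If no marked edge touches a set $S$, the spins in $S$ are never read. By Jensen's inequality, the SW step is then at least as effective as resampling $S$ from its conditional distribution.

We take $S$ to be a union of separated cubes of bounded size. A given cube avoids the marks only with a small constant probability $\theta$. In \cite{BCSV} the coupling is applied to a chain that updates all the cubes of a tiling, and most of the work goes into passing to a chain that updates much less. Our point is that this passage is unnecessary. The drift in a path coupling is \emph{linear} in the probabilities with which the cubes are selected. Multiplying all of them by $\theta$ multiplies the drift by $\theta$, however the selections are correlated. So we apply the coupling directly to the random set $S$.

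The ingredients are not new. Vertices isolated by the percolation step are the starting point of \cite{BCSV}, and spin-independent marks are standard in couplings of the SW dynamics \cite{Huber,NS}. Our Jensen step is the variance form of the comparison of observations of Guo and Pan \cite[(4.5) and Corollary~7.2]{GP}. They assume spectral independence under all pinnings, and follow that step with a stochastic domination lemma and an entropy inequality for Bernoulli sets; none of these is needed here. The coupling inside a cube is that of Dyer, Sinclair, Vigoda and Weitz \cite{DSVW}, as used in \cite{BCSV}. Finally, SSM is assumed only for cubes, so we slide our cubes into $V$ instead of cutting them at its boundary. To spread out their faces we give them a random radius, a device familiar from randomized graph partitioning \cite{CKR}.

\section{Background}\label{sec:background}

\subsection{Spin systems}

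A \emph{cube} of side $N$ is a translate of $\{1,\dots,N\}^d$. For finite $\Lambda\subset\Z^d$, let $\partial\Lambda$ be the set of vertices outside $\Lambda$ with a neighbor in $\Lambda$. A \emph{boundary condition} $\psi$ assigns spins from $[q]=\{1,\dots,q\}$ to a subset of $\partial\Lambda$; the empty subset gives the free boundary condition. Let $E^\psi$ be the set of edges that lie within $\Lambda$ or join $\Lambda$ to this subset. Given a symmetric edge potential $U:[q]^2\to\R$ and a vertex potential $W:[q]\to\R$, the \emph{Gibbs distribution} on $[q]^\Lambda$ is
\[
\mu_\Lambda^\psi(\sigma)\;\propto\;\exp\Big(\sum_{uv\in E^\psi}U(\sigma(u),\sigma(v))+\sum_{v\in\Lambda}W(\sigma(v))\Big),
\]
where $\sigma$ is extended by $\psi$. The ferromagnetic Potts model has $U(s,t)=\beta\,\mathbf 1(s=t)$ and $W=0$.

We fix $V=\{1,\dots,N\}^d$ and a boundary condition $\psi$ for $V$, and write $\mu=\mu_V^\psi$ and $\Omega=[q]^V$.

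\subsection{Strong spatial mixing (SSM)}

We use the definition in \cite{BCSV}. Here $\dist$ is the $\ell_1$ distance.

\begin{dfn}\label{def:ssm}
The system has \emph{SSM} if there are $a,b>0$ with the following property. For every cube $\Lambda$, every $F\subseteq\Lambda$, every $v\in\partial\Lambda$ and all boundary conditions $\tau,\tau'$ that differ only at $v$, the marginals of $\mu_\Lambda^{\tau}$ and $\mu_\Lambda^{\tau'}$ on $F$ are within total variation distance $b\,e^{-a\dist(v,F)}$.
\end{dfn}

\subsection{Analytic tools}

Inner products, norms and adjoints are those of $L_2(\mu)$. Let $P$ be a transition matrix on $\Omega$ that is reversible (i.e., self-adjoint) and positive semidefinite. Its \emph{spectral gap} $\lambda(P)$ is the largest $\delta$ such that $\inner{f}{Pf}\le(1-\delta)\|f\|^2$ for all $f$ of mean zero, and its \emph{relaxation time} is $1/\lambda(P)$. For non-reversible $P$ the relaxation time is $1/(1-\sqrt{1-\lambda(PP^*)})$, as in \cite{BCSV}.

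The \emph{heat-bath update} $K_S$ resamples the spins in $S\subseteq V$ from $\mu$, given all the other spins. As an operator it is the conditional expectation given $\sigma(V\setminus S)$, and hence an orthogonal projection.

Let $\dH$ denote Hamming distance. We use path coupling \cite{BD} in the following form, whose proof is Chen's eigenfunction argument \cite{Chen}.

\begin{fact}\label{fact:coupling}
Let $P$ be reversible and positive semidefinite. Suppose that whenever $\dH(\sigma,\sigma')=1$ there is a coupling $(\eta,\eta')$ of $P(\sigma,\cdot)$ and $P(\sigma',\cdot)$ with $\E[\dH(\eta,\eta')]\le1-\delta$. Then $\lambda(P)\ge\delta$.
\end{fact}

\begin{proof}
Let $Pf=\gamma f$ with $f$ non-constant. Scale $f$ so that the maximum of $|f(\sigma)-f(\sigma')|$ over pairs at distance $1$ equals $1$. Then $f$ is $1$-Lipschitz for $\dH$, and a maximizing pair gives $|\gamma|=|\E[f(\eta)-f(\eta')]|\le1-\delta$.
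\end{proof}

\section{SSM and sparse block dynamics for general spin systems}\label{sec:sparse}

Let $L$ be a positive integer and put $m=(4L+2)^d$. Until Section~\ref{sec:compare} we assume $N>2L$. Write $Q_\ell(x)=\{y\in\Z^d:\|y-x\|_\infty\le\ell\}$. For $x\in V$ and $1\le\ell\le L$, let $B_\ell(x)$ be the cube obtained by sliding $Q_\ell(x)$ into $V$, moving it as little as possible in each coordinate. Then
\begin{equation}\label{eq:sandwich}
Q_\ell(x)\cap V\;\subseteq\;B_\ell(x)\;\subseteq\;Q_{2L}(x).
\end{equation}

Let $X$ be any random subset of $V$ such that $\Pr[x\in X]=\theta$ for every $x\in V$. No independence between vertices is assumed. One step of the \emph{sparse block dynamics} is the following.
\begin{enumerate}
\item Independently of each other and of the spins, draw $X$, a uniform radius $\ell\in\{1,\dots,L\}$, and a uniform coset $\Gamma$ among the $m$ cosets of $(4L+2)\Z^d$ in $\Z^d$.
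\item \emph{Select} the pairs $(x,\ell)$ with $x\in X\cap\Gamma$, and perform a heat-bath update on $S=\bigcup_{x\in X\cap\Gamma}B_\ell(x)$.
\end{enumerate}
The transition matrix $\mathcal B=\E[K_S]$ is an average of orthogonal projections, so it is reversible and positive semidefinite.

\begin{lemma}\label{lem:sparse}
Under SSM there is an $L=L(a,b,d)$ such that $\lambda(\mathcal B)\ge\theta/m$.
\end{lemma}

\noindent
The reason is that a vertex lies inside many more cubes than it borders.

\begin{fact}\label{fact:count}
Each $v\in V$ lies in $B_\ell(x)$ for at least $L^{d+1}/(d+1)$ pairs $(x,\ell)$, and in $\partial B_\ell(x)$ for at most $(4L+3)^d$ pairs.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\sigma,\sigma'$ differ only at $v$. We couple their updates $\eta,\eta'$, using the same selection in both. If $v\in S$, the two updates have the same law and we take $\eta=\eta'$.

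Suppose $v\notin S$. By \eqref{eq:sandwich} the selected cubes are at distance at least $2$ from each other, so they are resampled independently. A selected cube $\Lambda$ with $v\notin\partial\Lambda$ receives the same spins in both copies. If $v\in\partial\Lambda$, its two boundary conditions differ only at $v$. In that case put
\[
R=(d/a)\log(2L+1),\qquad F=\{u\in\Lambda:\dist(u,v)>R\}.
\]
By SSM the two samples can be coupled to agree on $F$ except with probability $be^{-aR}\le b/|\Lambda|$. The expected number of disagreements in $\Lambda$ is then at most $w=(2R+1)^d+b$.

Each pair $(x,\ell)$ is selected with probability $\theta/(Lm)$, and selected cubes are disjoint. Linearity of expectation and Fact~\ref{fact:count} give
\[
\E[\dH(\eta,\eta')]\;\le\;1-\frac{\theta}{Lm}\left(\frac{L^{d+1}}{d+1}-(4L+3)^d\,w\right).
\]
Since $w=O((\log L)^d)$, the expression in parentheses is at least $L$ for a large enough $L=L(a,b,d)$. Now apply Fact~\ref{fact:coupling}.
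\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:count}]
By \eqref{eq:sandwich}, $v\in B_\ell(x)$ for every $x\in Q_\ell(v)\cap V$. There are at least $\ell^d$ such $x$, and $\sum_{\ell=1}^L\ell^d\ge L^{d+1}/(d+1)$.

If $v\in\partial B_\ell(x)$, then $x\in Q_{2L+1}(v)$, which leaves at most $(4L+3)^d$ choices of $x$. Fix one. When $\ell$ increases by one, each of the $d$ intervals forming $B_\ell(x)$ either gains a point at both ends, or already contains $1$ or $N$ and gains two points at its other end. So if $v\in\partial B_\ell(x)$, then $v\in B_{\ell'}(x)$ for all $\ell'>\ell$. Hence each $x$ occurs with at most one $\ell$.
\end{proof}

\subsection{Comparing with the sparse block dynamics}\label{sec:compare}

From now on we assume SSM, take $L$ and $m$ from Lemma~\ref{lem:sparse}, and allow any $N\ge1$.

\begin{lemma}\label{lem:compare}
Let $\sigma\sim\mu$, let $\omega$ be independent of $\sigma$, and let $Y=Y(\sigma,\omega)$. Suppose there is a set $X=X(\omega)\subseteq V$ such that
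\begin{enumerate}
\item[(i)] $\Pr[x\in X]=\theta$ for every $x\in V$;
\item[(ii)] for each fixed $\omega$, $Y$ does not depend on the spins of $\sigma$ in $\bigcup_{x\in X}Q_{2L}(x)$.
\end{enumerate}
Then $\E\big[\E[f(\sigma)\mid Y]^2\big]\le(1-\theta/m)\|f\|^2$ for every $f$ of mean zero.
\end{lemma}

\begin{proof}
If $N>2L$, build $S$ from $X$ as above, with $(\ell,\Gamma)$ independent of $(\sigma,\omega)$. By (ii) and \eqref{eq:sandwich}, $Y$ is a function of $Z=(\omega,S,\sigma(V\setminus S))$. Since $(\omega,S)$ is independent of $\sigma$, we have $\E[f(\sigma)\mid Z]=K_Sf(\sigma)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\big[\E[f(\sigma)\mid Y]^2\big]\;\le\;\E\big[\E[f(\sigma)\mid Z]^2\big]\;=\;\E\,\|K_Sf\|^2\;=\;\inner{f}{\E[K_S]f},
\end{equation}
and Lemma~\ref{lem:sparse} bounds the right side.

If $N\le2L$, fix $x\in V$, so that $V\subseteq Q_{2L}(x)$. Take $S=V$ when $x\in X$ and $S=\emptyset$ otherwise. Then \eqref{eq:jensen} still holds, and its right side equals $(1-\theta)\|f\|^2$.
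\end{proof}

\section{SSM and the Swendsen-Wang dynamics}\label{sec:sw}

Let $\mu$ be the Potts measure, and let $M(\sigma)\subseteq E^\psi$ be the set of edges whose endpoints have equal spins in $\sigma$. From $\sigma$, the SW dynamics moves as follows.
\begin{enumerate}
\item Keep each edge of $M(\sigma)$ independently with probability $p=1-e^{-\beta}$. Let $A$ be the set of kept edges.
\item Give each connected component of $A$, including each isolated vertex, an independent uniform spin. Components that contain a vertex of $\partial V$ keep their spin instead.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sw}]
Let $\sigma\sim\mu$. The pair $(\sigma,A)$ has the Edwards-Sokal law \cite{ES}, proportional to
\[
e^{\beta|M(\sigma)|}\,p^{|A|}(1-p)^{|M(\sigma)|-|A|}\,\mathbf 1(A\subseteq M(\sigma))\;=\;(e^\beta-1)^{|A|}\,\mathbf 1(A\subseteq M(\sigma)).
\]
Thus, given $A$, the configuration $\sigma$ is uniform subject to $A\subseteq M(\sigma)$, and step~2 draws an independent sample from this same law. Hence $\SW$ is reversible and
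\[
\inner{f}{\SW f}=\E\big[\E[f(\sigma)\mid A]^2\big]\ge0.
\]

Let $\omega$ contain each edge of $\Z^d$ independently with probability $p$, independently of $\sigma$, and realize step~1 as $A=\omega\cap M(\sigma)$. Let $X$ be the set of $x\in V$ such that no edge of $\omega$ has an endpoint in $Q_{2L}(x)$. For fixed $\omega$, the set $A$ does not depend on the spins in $\bigcup_{x\in X}Q_{2L}(x)$. Also $\theta=\Pr[x\in X]$ is the same for all $x\in V$, and $\theta\ge e^{-2d\beta m}$ because at most $2dm$ edges touch $Q_{2L}(x)$. Lemma~\ref{lem:compare} with $Y=A$ gives
\[
\lambda(\SW)\;\ge\;\frac{e^{-2d\beta m}}{m},
\]
where $m$ depends only on $a$, $b$ and $d$.
\end{proof}

\section{SSM and other non-local dynamics}\label{sec:other}

We return to general potentials. The systematic scan with ordering $v_1,\dots,v_n$ has transition matrix $P=K_{v_1}\cdots K_{v_n}$. The block dynamics has transition matrix $\frac1r\sum_{i=1}^rK_{A_i}$.

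\begin{proof}[Proof of Theorem~\ref{thm:other}(i)]
Since the potentials are finite, there is an $\varepsilon=\varepsilon(U,W,d)>0$ such that every single-site update produces spin $1$ with probability at least $\varepsilon$. Let $(\omega_v)_{v\in\Z^d}$ be independent and uniform on $[0,1]$. Let the update at $v$ write the least spin $s$ for which $\{1,\dots,s\}$ has conditional probability at least $\omega_v$. When $\omega_v\le\varepsilon$ it writes $1$, whatever the neighboring spins are.

Let $Y$ be the result of one scan from $\sigma\sim\mu$. Let $X$ be the set of $x\in V$ with $\omega_v\le\varepsilon$ for all $v\in Q_{2L+1}(x)$, so that $\theta=\varepsilon^{(4L+3)^d}$. The scan overwrites each initial spin $\sigma(u)$, and reads it only when updating a neighbor of $u$. If $u\in Q_{2L}(x)$ for some $x\in X$, all those updates write $1$ regardless. So Lemma~\ref{lem:compare} applies. Put $\delta=\theta/m$. Since $Y\sim\mu$ and $\E[f(\sigma)\mid Y]=P^*f(Y)$, we get
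\begin{equation}\label{eq:scan}
\inner{f}{PP^*f}=\|P^*f\|^2\le(1-\delta)\|f\|^2
\end{equation}
for all $f$ of mean zero. The relaxation time is therefore at most $2/\delta$.
\end{proof}

For part (ii) we use the reduction to even and odd blocks from \cite[Section~5]{BCSV}, and include its proof.

\begin{proof}[Proof of Theorem~\ref{thm:other}(ii)]
Let $f$ have mean zero and put $D=\sum_i\inner{f}{(I-K_{A_i})f}=\sum_i\|f-K_{A_i}f\|^2$. Let $\Ve$ and $\Vo$ be the sets of vertices with even and odd coordinate sum. The even spins are independent given the odd ones, so the projections $K_{A_i\cap\Ve}$ commute and their product is $K_{\Ve}$. Diagonalizing them simultaneously shows that $I-K_{\Ve}\le\sum_i(I-K_{A_i\cap\Ve})$ as quadratic forms. Moreover, the range of $K_{A_i\cap\Ve}$ contains that of $K_{A_i}$. Hence $\|f-K_{\Ve}f\|^2\le D$, and likewise for $\Vo$.

Now apply \eqref{eq:scan} to the scan $P=K_{\Ve}K_{\Vo}$:
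\[
\tfrac{\delta}{2}\|f\|\;\le\;\|f-K_{\Vo}K_{\Ve}f\|\;\le\;\|f-K_{\Vo}f\|+\|K_{\Vo}(f-K_{\Ve}f)\|\;\le\;2\sqrt D.
\]
So the spectral gap of the block dynamics is at least $\delta^2/(16r)$.
\end{proof}

\end{document}
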